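# A Cheap Moreau Envelope for Convex Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Back-propagation returns the gradient of a program for the price of a few evaluations. We prove a counterpart of this principle for the Moreau envelope of input convex ReLU networks. Suppose that such a network has $n$ neurons and depth $\tau$, and computes an $\ell$-Lipschitz function. Its neurons can then be smoothed separately so that the new network is $\varepsilon$-close to the old one and $O(\ell^2\log(2n)\log(2\tau)/\varepsilon)$-smooth. Up to the logarithms, this matches the Moreau envelope of the whole network, whatever the weights. The smoothing parameters can be learned during optimization. Consequently, $\tilde O(\ell R/\varepsilon)$ forward and backward passes minimize the network over a ball of radius $R$, and $\tilde O(\gamma\ell/\varepsilon)$ passes compute its Moreau gradient for any stepsize $\gamma$. The first bound is quadratically better than what subgradients allow and cannot be improved, up to logarithms, even at depth one. The main step is a factorization theorem of Grothendieck–Nikishin type for optimal stopping.

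## Introduction

The objectives in this paper are input convex networks (Amos et al., 2017), that is, programs mapping $w\in\mathbb R^d$ to

$$
f(w)=c^\top x+a^\top w,\qquad \text{s.t.}\quad x_i=\operatorname{relu}(z_i),\quad z=Wx+Aw+b. \tag{1}
$$

Here $c\in\mathbb R^n_+$, the matrix $W\in\mathbb R_+^{n\times n}$ is strictly lower triangular, and $A,a,b$ are arbitrary. Any pattern of skip connections is allowed. The depth is the least $\tau$ with $W^\tau=0$. These programs include hinge and $\ell_1$ losses, sums of maxima of affine functions, learned convex regularizers, and control problems with input convex dynamics (Chen et al., 2019).

Let $\ell$ be the Lipschitz constant of $f$. Back-propagation provides a subgradient at the cost of a few evaluations (Baur and Strassen, 1983), but minimizing $f$ from subgradients takes on the order of $\ell^2R^2/\varepsilon^2$ steps. The Moreau envelope of $f$ can be minimized in $O(\ell R/\varepsilon)$ steps, but each of its gradients is itself an optimization problem.

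Roulet and Harchaoui (2020) asked for a calculus that offers both advantages by working with the envelopes of the elementary operations. Their chain rule is exact for one composition. For several compositions it is an approximation without an error bound, and its parameters are governed by products of layerwise constants. Such products can exceed $\ell$ by a factor exponential in the depth.

We give such a calculus for all programs (1). Only the Lipschitz constant of the function $f$ enters the bounds, and the size and depth of the program enter through logarithms.

1. Each neuron can be given a temperature so that neuron-wise smoothing performs as well as the Moreau envelope of $f$ (Theorem 1.1). A gradient of the smoothed network costs one back-propagation.
2. The temperatures can be learned by a multiplicative update without knowing $\ell$. This yields nearly optimal minimization, and computes the Moreau gradient of $f$ itself (Theorem 1.2).

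Appendix A shows that the quadratic envelope of the ReLU cannot play this role, and that Theorem 1.1 fails once max-pooling units are allowed.

**Related work.** Smoothing a structured objective to obtain a $1/\varepsilon$ rate is due to Nesterov (2005); see also Beck and Teboulle (2012). Recursive entropic smoothing has been used for sequential games (Hoda et al., 2010; Kroer et al., 2020) and dynamic programs (Mensch and Blondel, 2018). Primal-dual methods have been developed for nested convex compositions (Zhang and Lan, 2020) and input convex regularizers (Wong et al., 2024). The guarantees in these works involve the norms of the individual operators or the dimensions of the program. To our knowledge, the best dimension-free bound for (1) in terms of $\ell$ alone was that of the subgradient method. Later work on propagating targets (Roulet and Harchaoui, 2021; Castiglione et al., 2026) relates it to Gauss–Newton methods and does not address this question.

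Several ingredients of the proofs are classical. For one hidden layer, Theorem 3.1 is the little Grothendieck theorem in its factorization form (Pisier, 2012; Tropp, 2009), which needs no logarithm. Changes of density for maximal operators go back to Nikishin (1970) and Maurey (1974). The new requirement here is that the density must live on the neurons of an arbitrary graph and be compatible with its weights. We use the envelope of Snell (1952), the description of stopped measures by Rost (1971), and a pruning step in the spirit of contention resolution (Chekuri et al., 2014). With its masses frozen, our algorithm is an accelerated method with decreasing smoothing (Tran-Dinh et al., 2018), analyzed as in Wang and Abernethy (2018). The masses follow the unnormalized exponentiated gradient rule of Kivinen and Warmuth (1997).

**Notations.** Products, quotients, absolute values, exponentials and inequalities of vectors are taken coordinatewise. The norm $\|\cdot\|$ is Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. We set

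$$
G=(I-W)^{-1}=\sum_{t<\tau}W^t,\qquad p=G^\top c,\qquad B=-GA,\qquad \Lambda=1+\log(\tau+1).
$$

A neuron with $p_i=0$ has no path to the output, so we assume $p>0$. We also assume $\ell>0$.

A *pass* is $O(n+d+\operatorname{nnz}(W)+\operatorname{nnz}(A))$ operations in exact arithmetic, with $\exp$ and $\log$ counted as operations. A product with $G$, $G^\top$ or $B$ takes one pass, by substitution.

## 1 Differentiable Program for a Smoothed Network

### 1.1 Envelopes

**Envelope of the network.** For $\gamma>0$, the Moreau envelope and the Moreau gradient are

$$
\operatorname{env}(\gamma f)(w)=\min_v\{\gamma f(w-v)+\|v\|^2/2\},\qquad \nabla\operatorname{env}(\gamma f)(w)=w-\operatorname{prox}(\gamma f)(w).
$$

For $\gamma=2\varepsilon/\ell^2$, the function $\gamma^{-1}\operatorname{env}(\gamma f)$ lies between $f-\varepsilon$ and $f$ and is $\ell^2/(2\varepsilon)$-smooth. This is our benchmark. It is best possible up to a constant: a second difference with step $4\varepsilon/\ell$ shows that any $\varepsilon$-approximation of $w\mapsto\ell|w|$ has smoothness at least $\ell^2/(4\varepsilon)$.

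**Envelope of a neuron.** Let $\pi=1/(\tau+1)$. At temperature $\sigma>0$ we replace the ReLU by

$$
s_\sigma(z)=\sigma\log\big(\pi+(1-\pi)e^{z/\sigma}\big)=\max_{h\in[0,1]}\big\{(1-h)z-\sigma\,\mathrm{KL}(h\,\|\,\pi)\big\},
$$

where $\mathrm{KL}$ is the relative entropy between Bernoulli laws. This is the dual formula for the Moreau envelope of the ReLU, with entropy in place of the square. The function $s_\sigma$ is convex, increasing and at most $\operatorname{relu}$. It is nonincreasing in $\sigma$ by the power mean inequality.

For a vector of temperatures $\sigma\in\mathbb R^n_{>0}$, let $f_\sigma$ be the network (1) with activation $s_{\sigma_i}$ at neuron $i$. It is convex and infinitely differentiable.

### 1.2 Forward and Backward Passes

> **Algorithm 1: Forward pass**
>
> **Inputs:** point $w$, temperatures $\sigma$.
>
> For $i=1,\dots,n$, compute $z_i=(Wx+Aw+b)_i$ and $x_i=s_{\sigma_i}(z_i)$, and store $h_i=1-s'_{\sigma_i}(z_i)$.
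>
> **Output:** $f_\sigma(w)=c^\top x+a^\top w$.

> **Algorithm 2: Backward pass**
>
> **Input:** $h\in[0,1]^n$.
>
> For $i=n,\dots,1$, compute $\lambda_i=c_i+\sum_{j>i}W_{ji}(1-h_j)\lambda_j$ and $\nu_i=h_i\lambda_i$.
>
> **Output:** the gradient $a+A^\top(\lambda-\nu)$ and the vector $\nu$.

The adjoint variable $\lambda$ is a nonnegative mass flowing back from the output, of which neuron $i$ absorbs the fraction $h_i$. We call $\nu=\nu(h)$ the *absorbed adjoint*. The analysis rests on the fact that mass can be absorbed only once, however deep the network is.

### 1.3 Guarantees

**Theorem 1.1.** *There is an absolute constant $C_0$ such that every $\ell$-Lipschitz network (1) admits temperatures $\sigma^*$ with the following property. For every $\varepsilon>0$ and $\sigma=\varepsilon\sigma^*/\Lambda$,*

$$
f-\varepsilon\le f_\sigma\le f\quad\text{on }\mathbb R^d,\qquad\text{and } f_\sigma\text{ is }\ \frac{C_0\,\ell^2\,\Lambda\log(2n)}{\varepsilon}\text{-smooth}.
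$$

The proof of Theorem 1.1 does not compute $\sigma^*$. The algorithm behind the next result does not need it.

**Theorem 1.2.** *There is a deterministic algorithm that is given a network (1), but not its Lipschitz constant $\ell$, and has the following guarantees.*

*(i) Given a proper closed convex function $\omega$, a point $w^0$ and $R,\varepsilon>0$, it returns $\hat w$ such that*

$$
f(\hat w)+\omega(\hat w)\le f(w^*)+\omega(w^*)+\varepsilon\qquad\text{whenever }\|w^*-w^0\|\le R.
$$

*It uses $O\big((1+\ell R/\varepsilon)\log(2n)\log(2\tau)\big)$ passes and evaluations of the proximal operator of $\omega$.*

*(ii) Given $w$ and $\gamma,\varepsilon>0$, it returns a vector within distance $\varepsilon$ of $\nabla\operatorname{env}(\gamma f)(w)$ after $O\big((1+\gamma\ell/\varepsilon)\log(2n)\log(2\tau)\big)$ passes.*

## 2 Chain Rules

### 2.1 Absorbed Adjoints

**Adjoint inequality.** Let $h\in[0,1]^n$ and let $\lambda$ be given by Algorithm 2. For any vectors $r,y$,

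$$
r\le(1-h)\,Wr+y\quad\Longrightarrow\quad c^\top r\le\lambda^\top y, \tag{2}
$$

and equality on the left gives equality on the right. To see this, multiply by $\lambda\ge0$ and use $W^\top((1-h)\lambda)=\lambda-c$.

**Optimal stopping form.** Let

$$
g(w)=-G(Aw+b),\qquad f_{\rm lin}(w)=a^\top w-c^\top g(w).
$$

Thus $f_{\rm lin}$ is the network with its activations removed, and $g$ is affine with linear part $B$. Put $u=x+g(w)$. Since $Aw+b=-(I-W)g(w)$, we have $z+g(w)=Wu$. Hence

$$
f=f_{\rm lin}+S\circ g,\qquad f_\sigma=f_{\rm lin}+S_\sigma\circ g, \tag{3}
$$

where $S(g)=c^\top u$ and $S_\sigma(g)=c^\top u^\sigma$ are defined, for any $g\in\mathbb R^n$, by the recursions

$$
u_i=\max\{g_i,(Wu)_i\},\qquad u^\sigma_i=\sigma_i\log\big(\pi e^{g_i/\sigma_i}+(1-\pi)e^{(Wu^\sigma)_i/\sigma_i}\big). \tag{4}
$$

The first recursion is that of an optimal stopping problem with payoff $g$. By induction on $i$, the function $S_\sigma$ is convex in $g$, nonincreasing in $\sigma$ and at most $S$. Moreover $S_\sigma(0)=0$, and $S_\sigma(kg)=kS_{\sigma/k}(g)$ for $k>0$.

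We call a vector $\sigma$ *excessive* if $\sigma\ge W\sigma$, and we define

$$
\mathcal P=\{\nu\ge0:\ G^\top\nu\le p\}.
$$

Because $G\ge I$ entrywise, this polytope is compact and down-closed: if $0\le\nu'\le\nu$ and $\nu\in\mathcal P$, then $\nu'\in\mathcal P$.

**Lemma 2.1.** *The following hold.*

*(i) For $h\in[0,1]^n$, we have $\nu(h)\in\mathcal P$ and $\lambda\le p$. In particular, $p_ie_i\in\mathcal P$ for every $i$.*

*(ii) If $\sigma$ is excessive and $\nu\in\mathcal P$, then $\nu^\top\sigma\le c^\top\sigma$.*

*(iii) $S(g)=\max_{\nu\in\mathcal P}\nu^\top g$.*

*(iv) For $\nu\in\mathcal P$ and $w\in\mathbb R^d$, we have $\nu^\top|Bw|\le2\ell\|w\|$.*

*Proof.* (i) The backward recursion reads $\lambda-\nu=c-\nu+W^\top(\lambda-\nu)$. Therefore $0\le\lambda-\nu=p-G^\top\nu$, and $G^\top\nu\ge\nu$ gives $\lambda\le p$. The choice $h=e_i$ gives $\nu=p_ie_i$.

(ii) With $y=(I-W)\sigma\ge0$, we have $\nu^\top\sigma=(G^\top\nu)^\top y\le p^\top y=c^\top\sigma$.

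(iii) The vector $u$ in (4) is excessive and $u\ge g$, so $\nu^\top g\le c^\top u$ by (ii). Let $h$ be the indicator of $\{i:u_i=g_i\}$. Then $u=(1-h)Wu+hg$, and (2) gives $c^\top u=\nu(h)^\top g$.

(iv) By (3) and (iii), every $\nu\in\mathcal P$ defines an affine minorant $f_{\rm lin}+\nu^\top g(\cdot)$ of $f$ on $\mathbb R^d$. Its slope $\nabla f_{\rm lin}+B^\top\nu$ must have norm at most $\ell$. Split $\nu=\nu'+\nu''$, with $\nu'$ supported where $Bw\ge0$ and $\nu''$ on the other coordinates. Both parts lie in $\mathcal P$, so

$$
\nu^\top|Bw|=(\nu'-\nu'')^\top Bw\le2\ell\|w\|.\qquad\square
$$

Part (iv) says that the Lipschitz constant controls the neurons in absolute value, with no help from cancellations. It is the only property of $\ell$ that we use.

### 2.2 Error and Curvature

The next lemmas propagate the error and the curvature of the neuron-wise envelopes through the network.

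**Lemma 2.2.** *If $\sigma>0$ is excessive, then $0\le S-S_\sigma\le\Lambda\,c^\top\sigma$.*

*Proof.* Fix $g$. Let $h$ be the indicator of $\{i:u_i=g_i\}$ and let $r=u-u^\sigma$. Dropping either term inside the logarithm in (4) gives

$$
u^\sigma\ge g-\sigma\log(\tau+1),\qquad u^\sigma\ge Wu^\sigma-\sigma/\tau.
$$

Hence $r\le(1-h)Wr+h\sigma\log(\tau+1)+\sigma/\tau$. By (2),

$$
c^\top r\le\log(\tau+1)\,\nu^\top\sigma+\lambda^\top\sigma/\tau.
$$

Lemma 2.1 gives $\nu^\top\sigma\le c^\top\sigma$ and $\lambda^\top\sigma\le p^\top\sigma=\sum_{t<\tau}c^\top W^t\sigma\le\tau\,c^\top\sigma$. $\square$

**Lemma 2.3.** *Let $\sigma>0$ be excessive and let $\nu=\nabla S_\sigma(g)$. Then $\nu\in\mathcal P$, and for all $\delta\in\mathbb R^n$,*

$$
S_\sigma(g+\delta)-S_\sigma(g)\le\sum_i\nu_i\sigma_i\big(e^{\delta_i/\sigma_i}-1\big). \tag{5}
$$

*In particular, $\delta^\top\nabla^2S_\sigma(g)\,\delta\le\nu^\top(\delta^2/\sigma)$.*

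*Proof.* Let $h_i=\pi e^{(g_i-u_i^\sigma)/\sigma_i}\in(0,1)$. When $g=g(w)$, this is the quantity stored by Algorithm 1. Differentiating (4) gives $du^\sigma=(1-h)W\,du^\sigma+h\,dg$. By (2), $\nabla S_\sigma(g)=\nu(h)$, which lies in $\mathcal P$.

Let $\Delta$ be the change in $u^\sigma$ when $g$ becomes $g+\delta$, and let $\phi(t)=e^t-1$. Recursion (4) gives

$$
\phi(\Delta_i/\sigma_i)=h_i\,\phi(\delta_i/\sigma_i)+(1-h_i)\,\phi\big((W\Delta)_i/\sigma_i\big).
$$

Since $\sigma$ is excessive, the nonnegative weights $W_{ij}\sigma_j/\sigma_i$ have sum over $j$ at most one. As $\phi$ is convex and $\phi(0)=0$, Jensen's inequality yields

$$
\phi\big((W\Delta)_i/\sigma_i\big)\le\sum_j\frac{W_{ij}\sigma_j}{\sigma_i}\,\phi(\Delta_j/\sigma_j).
$$

Thus $r=\sigma\phi(\Delta/\sigma)$ satisfies $r\le(1-h)Wr+h\sigma\phi(\delta/\sigma)$. Since $\Delta\le r$, inequality (2) proves (5). The Hessian bound follows by replacing $\delta$ with $t\delta$ and letting $t\to0$. $\square$

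## 3 Factorization Viewpoint

By Lemmas 2.2 and 2.3, we need an excessive $\sigma$ for which $c^\top\sigma$ and $\nu^\top((Bw)^2/\sigma)$ are both small. We must therefore turn the first-moment bound of Lemma 2.1(iv) into a weighted second-moment bound. A single choice of weights has to serve every direction $w$ and every absorbed adjoint $\nu$.

**Masses.** We parameterize excessive vectors by masses $m\in\mathbb R^n_+$, through

$$
\sigma(m)=G(m/p)=\sum_jm_j\kappa^j,\qquad \kappa^j=Ge_j/p_j.
$$

The definitions give

$$
c^\top\sigma(m)=\sum_jm_j,\qquad p_i\,\sigma_i(m)\ge m_i,\qquad \mathcal P=\{\nu\ge0:\ \nu^\top\kappa^j\le1\text{ for all }j\}. \tag{6}
$$

**Theorem 3.1.** *Let $C_0=2\cdot10^4$. There are masses $m>0$ with sum one such that*

$$
\sum_i\nu_i\frac{(Bw)_i^2}{\sigma_i(m)}\le C_0\,\ell^2\log(2n)\,\|w\|^2\qquad\text{for all }\nu\in\mathcal P,\ w\in\mathbb R^d.
$$

*Proof.* We consider the best masses together with a worst-case distribution of pairs $(\nu,w)$. We then merge many samples from this distribution into a single pair, to which Lemma 2.1(iv) applies.

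*Step 1: a saddle point.* Let $\mathcal M=\{m:\ m_j\ge1/(2n),\ \sum_jm_j=1\}$ and

$$
V=\min_{m\in\mathcal M}\ \max_{\nu\in\mathcal P,\ \|w\|\le1}\ \nu^\top\big((Bw)^2/\sigma(m)\big).
$$

We have to bound $V$, and may assume $V\ge\ell^2$. The payoff is jointly continuous and convex in $m$, and the sets are compact. By the minimax theorem, there are $m\in\mathcal M$ and a probability distribution $Q$ on pairs $(\nu,w)$ such that $m$ minimizes the expected payoff under $Q$, with minimum $V$.

Write $\sigma=\sigma(m)$ and $t=(Bw)^2/\sigma^2$. The partial derivative of the expected payoff in $m_j$ is $-D_j$, where

$$
D_j=\mathbb E_Q\big[(\nu t)^\top\kappa^j\big]\ge0,\qquad \sum_jm_jD_j=\mathbb E_Q\big[(\nu t)^\top\sigma\big]=V.
$$

Optimality of $m$ gives $D^\top m'\le V$ for all $m'\in\mathcal M$. Taking $m'=\frac1{2n}\mathbf 1+\frac12e_j$ shows that

$$
D_j\le2V\qquad\text{for every }j. \tag{7}
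$$

Lemma 2.1(i) and (iv) give $p_i|(Bw)_i|\le2\ell$, and (6) gives $p_i\sigma_i\ge1/(2n)$. Hence $t_i\le16n^2\ell^2$, and so $2t_i/V\le N:=32n^2$.

*Step 2: sampling.* Draw $(\nu^s,w^s)$ independently from $Q$ for $s=1,\dots,N$, and let $t^s=(Bw^s)^2/\sigma^2$. Define

$$
\xi^s_i=\nu^s_i\,\mathbf 1\{t^s_i\ge sV/2\},\qquad \xi=\sum_{s=1}^N\xi^s.
$$

Each $\xi^s$ lies in $\mathcal P$. Since the samples have the same law and $2t_i/V\le N$, we have $\mathbb E\,\xi_i=\mathbb E_Q[\nu_i\lfloor2t_i/V\rfloor]$. By (7) and Lemma 2.1(ii),

$$
\mathbb E\,\xi^\top\kappa^j\le\frac{2D_j}V\le4,\qquad \mathbb E\,\xi^\top\sigma\ge2-\mathbb E_Q\,\nu^\top\sigma\ge1. \tag{8}
$$

*Step 3: pruning.* Say that neuron $i$ is *kept* if $\xi^\top\kappa^i\le9$. Let $\xi'$ agree with $\xi$ on the kept neurons and vanish elsewhere.

Fix $i$ and $s$. By (6), $\xi^\top\kappa^i\le1+\sum_{s'\ne s}(\xi^{s'})^\top\kappa^i$. The last sum is independent of $\xi^s$. By (8) and Markov's inequality, it is at most $8$ with probability at least $1/2$. Therefore $\mathbb E[\xi^s_i\mathbf 1\{i\text{ kept}\}]\ge\frac12\mathbb E\,\xi^s_i$. Summing with weights $\sigma_i$ gives

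$$
\mathbb E\,\xi'^\top\sigma\ge1/2. \tag{9}
$$

We claim that $\xi'/9\in\mathcal P$, that is, $y=G^\top\xi'$ satisfies $y\le9p$. We have $y=\xi'+W^\top y$ and $p=c+W^\top p$. Argue by induction on $j=n,\dots,1$.

- If $j$ is kept, then $y_j\le(G^\top\xi)_j=p_j\,\xi^\top\kappa^j\le9p_j$.
- Otherwise $\xi'_j=0$, so $y_j=(W^\top y)_j\le9(W^\top p)_j\le9p_j$.

*Step 4: a single direction.* With independent uniform signs $\epsilon_s$, let

$$
\bar w=\sum_{s=1}^N\epsilon_s\,w^s/\sqrt s.
$$

Conditionally on the samples, $\mathbb E_\epsilon\|\bar w\|\le\sqrt{1+\log N}$. If $\xi'_i>0$, then $t_i^s\ge sV/2$ for some $s$. Jensen's inequality over the other signs then gives

$$
\mathbb E_\epsilon|(B\bar w)_i|\ge|(Bw^s)_i|/\sqrt s\ge\sigma_i\sqrt{V/2}.
$$

Applying Lemma 2.1(iv) to $\xi'/9$, we obtain

$$
\sqrt{V/2}\;\xi'^\top\sigma\le\mathbb E_\epsilon\,\xi'^\top|B\bar w|\le18\,\ell\sqrt{1+\log N}.
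$$

Taking expectations and using (9) gives $V\le2592\,\ell^2(1+\log N)$. Finally, $1+\log N\le7\log(2n)$. $\square$

*Proof of Theorem 1.1.* Let $\sigma^*=\sigma(m)$ with $m$ from Theorem 3.1. Then $\sigma=\varepsilon\sigma^*/\Lambda$ is positive and excessive, with $c^\top\sigma=\varepsilon/\Lambda$. Lemma 2.2 gives the error bound. By (3) and Lemma 2.3, at every point there is $\nu\in\mathcal P$ such that, for all $v$,

$$
0\le v^\top\nabla^2f_\sigma\,v\le\nu^\top\big((Bv)^2/\sigma\big)\le\frac{\Lambda}{\varepsilon}\,C_0\ell^2\log(2n)\|v\|^2.\qquad\square
$$

## 4 Optimization with Learned Temperatures

### 4.1 Algorithm

Algorithm 3 starts from uniform masses and raises them wherever a step meets too much curvature. Each iteration takes a constant number of passes and one proximal step on $\omega$.

> **Algorithm 3: Optimization with learned temperatures**
>
> **Inputs:** $w^0$, radius $R$, a guess $\hat\ell$ for $\ell$, number of iterations $K$.
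>
> Set $\hat V=C_0\hat\ell^2\log(2n)$, $\ M=\sqrt{C_0}\,\hat\ell R$, $\ \eta=M/(4(4+\Lambda)\hat V)$, $\ m^1=(M/n)\mathbf 1$ and $\bar w^0=w^0$.
>
> For $k=1,\dots,K$:
>
> 1. Set $\sigma^k=G(m^k/p)$.
> 2. Run Algorithms 1 and 2 at $\big((k-1)\bar w^{k-1}+w^{k-1}\big)/k$ with temperatures $\sigma^k/k$. Let $v^k$ be the gradient and $\nu^k$ the absorbed adjoint.
> 3. Set $w^k=\operatorname{prox}(\eta\omega)(w^{k-1}-\eta v^k)$ and $\bar w^k=\big((k-1)\bar w^{k-1}+w^k\big)/k$.
> 4. Run Algorithms 1 and 2 at $\bar w^k$ with the same temperatures. Let $\hat\nu^k$ be the absorbed adjoint.
> 5. Set $\bar\nu^k=(\nu^k+\hat\nu^k)/2$ and $\delta^k=B(w^k-w^{k-1})$.
> 6. Set $\theta^k=G^\top\big(\bar\nu^k(\delta^k)^2/(\sigma^k+|\delta^k|)^2\big)/p$ and $m^{k+1}=m^k\exp(\theta^k/2)$.
>
> **Output:** $\bar w^K$.

We measure the curvature met at iteration $k$ by the convex function

$$
q_k(m)=\sum_i\bar\nu^k_i\,\frac{(\delta^k_i)^2}{\sigma_i(m)+|\delta^k_i|}.
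$$

The algorithm can record the two totals

$$
E=\sum_{k=1}^Kq_k(m^k),\qquad P=\sum_{k=1}^K\|w^k-w^{k-1}\|^2.
$$

### 4.2 Convergence Guarantees

The first lemma shows that the learned masses do almost as well as those of Theorem 3.1.

**Lemma 4.1.** *We always have $c^\top\sigma^K\le M+E$. If $\hat\ell\ge\ell$, then also*

$$
E\le2\hat VP/M+4M\log n. \tag{10}
$$

*Proof.* We have $\theta^k=-\nabla q_k(m^k)$, and $0\le\theta^k\le G^\top\bar\nu^k/p\le\mathbf 1$ because $\bar\nu^k\in\mathcal P$. Moreover,

$$
(\theta^k)^\top m^k=\sum_i\bar\nu_i^k\frac{(\delta^k_i)^2\,\sigma^k_i}{(\sigma^k_i+|\delta^k_i|)^2}\le q_k(m^k).
$$

Since $e^{t/2}-1\le3t/4$ on $[0,1]$, iteration $k$ increases the total mass by at most $\frac34(\theta^k)^\top m^k\le q_k(m^k)$. Together with (6), this proves the first claim.

Now let $\hat\ell\ge\ell$, and let $m^*$ be $M$ times the masses of Theorem 3.1. Then $q_k(m^*)\le\hat V\|w^k-w^{k-1}\|^2/M$. The potential

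$$
\Psi_k=\sum_j\big(m_j^*\log(m_j^*/m_j^k)-m_j^*+m_j^k\big)
$$

is nonnegative, and $\Psi_1\le M\log n$. The bound on the increase of mass and the convexity of $q_k$ give

$$
\Psi_k-\Psi_{k+1}\ge\tfrac12(\theta^k)^\top(m^*-m^k)-\tfrac14(\theta^k)^\top m^k\ge\tfrac14q_k(m^k)-\tfrac12q_k(m^*).
$$

Summing over $k$ proves (10). $\square$

The second lemma shows that (10) implies convergence, whether or not the guess $\hat\ell$ is correct.

**Lemma 4.2.** *There is an absolute constant $C_1$ such that, if (10) holds and $\|w^*-w^0\|\le R$, then*

$$
(f+\omega)(\bar w^K)\le(f+\omega)(w^*)+C_1\frac{\hat\ell R\log(2n)\log(2\tau)}K.
$$

*Proof.* Let $\Gamma^k=\sum_{s=1}^kg(w^s)=k\,g(\bar w^k)$, and write $S_k=S_{\sigma^k}$. The scaling identity following (4) gives

$$
\nu^k=\nabla S_k(\Gamma^k-\delta^k),\qquad \hat\nu^k=\nabla S_k(\Gamma^k),\qquad\text{where }\ \Gamma^k-\delta^k=\Gamma^{k-1}+g(w^{k-1}).
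$$

Split $\delta^k=\delta'+\delta''$, where $\delta'$ retains the coordinates with $|\delta_i^k|\le\sigma_i^k$. Convexity gives $S_k(\Gamma^k)\le S_k(\Gamma^k-\delta'')+(\hat\nu^k)^\top\delta''$. Next apply (5) at $\Gamma^k-\delta^k$ with increment $\delta'$, using $e^t-1\le t+t^2$ for $|t|\le1$. This yields

$$
\begin{aligned}
S_k(\Gamma^k)-S_k(\Gamma^k-\delta^k)-(\nu^k)^\top\delta^k
&\le(\nu^k)^\top(\delta'^2/\sigma^k)+(\hat\nu^k-\nu^k)^\top\delta''\\
&\le2(\bar\nu^k)^\top\min\{(\delta^k)^2/\sigma^k,\ |\delta^k|\}\\
&\le4q_k(m^k).
\end{aligned}
$$

By convexity again, $S_k(\Gamma^k-\delta^k)\le S_k(\Gamma^{k-1})+(\nu^k)^\top g(w^{k-1})$. Hence

$$
S_k(\Gamma^k)\le S_k(\Gamma^{k-1})+(\nu^k)^\top g(w^k)+4q_k(m^k).
$$

The vectors $\sigma^k$ are nondecreasing in $k$, so $S_k\le S_{k-1}$, and $S_1(0)=0$. Summing over $k$ and applying Lemmas 2.2 and 4.1 gives

$$
S(\Gamma^K)\le\sum_{k=1}^K(\nu^k)^\top g(w^k)+4E+\Lambda(M+E).
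$$

Let $f^k=f_{\rm lin}+(\nu^k)^\top g(\cdot)$, which is an affine minorant of $f$ with gradient $v^k$. Since $S$ is positively homogeneous, adding $Kf_{\rm lin}(\bar w^K)$ gives

$$
Kf(\bar w^K)\le\sum_{k=1}^Kf^k(w^k)+(4+\Lambda)E+\Lambda M. \tag{11}
$$

The point $w^k$ minimizes the strongly convex function $f^k+\omega+\|\cdot-w^{k-1}\|^2/(2\eta)$. Therefore

$$
f^k(w^k)+\omega(w^k)\le(f+\omega)(w^*)+\frac{\|w^*-w^{k-1}\|^2-\|w^*-w^k\|^2-\|w^k-w^{k-1}\|^2}{2\eta}.
$$

We sum these inequalities and use (10), (11) and the convexity of $\omega$:

$$
K(f+\omega)(\bar w^K)\le K(f+\omega)(w^*)+\frac{R^2-P}{2\eta}+(4+\Lambda)\Big(\frac{2\hat VP}M+4M\log n\Big)+\Lambda M.
$$

The choice of $\eta$ cancels the terms in $P$. The remaining error terms total at most $6\sqrt{C_0}\,(4+\Lambda)\,\hat\ell R\log(2n)$, and $4+\Lambda\le9\log(2\tau)$. $\square$

### 4.3 Computational Complexities

*Proof of Theorem 1.2.* (i) For $j=0,1,\dots$, run Algorithm 3 with

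$$
\hat\ell=2^j\varepsilon/R,\qquad K=\lceil C_12^j\log(2n)\log(2\tau)\rceil.
$$

Return the output of the first run that satisfies (10), a condition the algorithm can check. By Lemma 4.2, this output is $\varepsilon$-accurate. By Lemma 4.1, the procedure stops at the latest when $\hat\ell\ge\ell$. The costs of the runs grow geometrically, which gives the stated total.

(ii) Take $\omega=\|\cdot-w\|^2/(2\gamma)$, so that $w^*=\operatorname{prox}(\gamma f)(w)$ minimizes $f+\omega$. One ordinary back-propagation gives some $v\in\partial f(w)$. By monotonicity of $\partial f$,

$$
\|w-w^*\|\le R_0:=\gamma\|v\|\le\gamma\ell.
$$

Suppose that the current point is within distance $R\le R_0$ of $w^*$, and apply (i) with accuracy $R^2/(8\gamma)$. Since $f+\omega$ is $1/\gamma$-strongly convex, the new point is within $R/2$ of $w^*$. This stage takes $O((\gamma\ell/R)\log(2n)\log(2\tau))$ passes. We repeat until $R\le\varepsilon$ and return $w$ minus the current point. The costs again form a geometric series. $\square$

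## 5 Related Algorithms

### 5.1 Subgradient Back-propagation

The network

$$
x_0=0,\qquad x_i=\operatorname{relu}(x_{i-1}+w_{i-1}-w_i)\quad(1\le i\le\tau),\qquad f(w)=x_\tau+w_\tau \tag{12}
$$

computes $\max\{w_0,\dots,w_\tau\}$. Every maximum of affine functions therefore has the form (1).

Consider a deterministic method that sees only a value and a subgradient at each of $K$ points. In dimension larger than $K$, it has error $\Omega(\ell R/\sqrt K)$ over a ball of radius $R$ for some $\ell$-Lipschitz maximum of affine functions (Nemirovsky and Yudin, 1983). No optimizer of this kind, run on top of ordinary back-propagation, can match Theorem 1.2.

### 5.2 Methods Based on Matrix-Vector Products

We use the following result of Nemirovsky (1992). Consider a deterministic method for the equation $Hw=y$ that knows $y$ and makes $K$ products with $H$ and $H^\top$. In dimension at least a constant times $K$, there are $H$ and $w^*$ with $\|H\|\le\ell$, $\|w^*\|\le R$ and $y=Hw^*$ for which the output satisfies $\|Hw-y\|=\Omega(\ell R/K)$.

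**Lemma 5.1.** *Consider a deterministic method that accesses the input weights $A$ only through $K$ products with $A$ and $A^\top$. There is a network (1) of depth one, with $n,d=O(K)$ and Lipschitz constant at most $\ell$, on which its error over the ball of radius $R$ is $\Omega(\ell R/K)$.*

*Proof.* Fix a matrix $U$ with $O(d)$ rows such that $\|r\|/2\le\|Ur\|_1\le\|r\|$ for all $r\in\mathbb R^d$ (Figiel et al., 1977). The function $f(w)=\|U(Hw-y)\|_1$ is a sum of ReLUs, is $\ell$-Lipschitz, and vanishes at $w^*$. A product with its input weights, or their transpose, is simulated by one product with $H$ or $H^\top$. Finally, $f(w)\ge\|Hw-y\|/2$. $\square$

Algorithm 3 belongs to this class, as do the usual first-order primal-dual and layerwise smoothing methods. Theorem 1.2(i) is thus optimal in the class up to its two logarithms. We do not know whether they can be removed.

## Appendix

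The appendix explains the choice of envelope and delimits the programs to which the results apply.

### A Scope of the Results

**Quadratic envelopes.** Suppose that neuron $i$ uses the classical envelope $\min_y\{\operatorname{relu}(y)+(z-y)^2/(2\sigma_i)\}$. This equals $z^2/(2\sigma_i)$ on $[0,\sigma_i]$ and $z-\sigma_i/2$ for larger $z$. Apply it to the network (12), for which $\ell=1$.

As $w_0\to\infty$, the error tends to $\frac12\sum_i\sigma_i$. For $\rho\in(0,1)$, we can also choose $w$ so that $z_i=\rho\sigma_i$ for all $i$. The second derivative in $w_0$ at that point is

$$
\sum_i\rho^{\tau-i}\rho^{2(i-1)}/\sigma_i,
$$

which tends to $\sum_i1/\sigma_i$ as $\rho\to1$. By Cauchy–Schwarz, error times smoothness is at least $\tau^2/2$ for every choice of parameters. Theorem 1.1 gives $O(\log^2(2\tau))$ on the same network.

**Other activations.** The proofs use only the representation (3) with $g$ affine. A neuron without activation fits this representation on setting $g_i\equiv0$ in (4), because $u\ge0$. Theorem 1.2 therefore covers residual connections, leaky ReLUs and all convex nondecreasing piecewise linear activations, with $n$ counting the linear pieces.

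**Max-pooling.** Theorem 1.1 does not extend to arbitrary convex circuits. Consider the $3$-Lipschitz function

$$
f(w,v)=n^{-1/2}\sum_ix_i+\max_i(x_i+v_i),\qquad x_i=\operatorname{relu}(w_i).
$$

Replace each ReLU by $s_{\sigma_i}$, and the maximum by a log-mean-exp at any temperature. Letting all $w_i\to-\infty$ shows that the error is at least $n^{-1/2}(\log2)\sum_i\sigma_i$. Letting $v_i\to\infty$ shows that the smoothness is at least $\max_zs''_{\sigma_i}(z)=1/(4\sigma_i)$, for every $i$. The product of the two is $\Omega(\sqrt n)$. Whether Theorem 1.2 holds for such circuits remains open.

**Nonconvex networks.** For $f(w)=-\|Aw\|_1$, every proximal point of $\gamma f$ at the origin has norm $\gamma\max_{s\in\{\pm1\}^n}\|A^\top s\|$. If $A$ is the signed vertex-edge incidence matrix of a graph, the square of this maximum is four times the maximum cut. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time analogue of Theorem 1.2(ii) holds without the sign constraints; see Tian and So (2025) for related hardness results. The convex function $\|Aw\|_1$ shows in the same way that $\ell$ is NP-hard to compute, which is why Theorem 1.2 does not take it as an input.

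## References

Amos, B., Xu, L. and Kolter, J. Z. (2017). Input convex neural networks. *ICML*.

Baur, W. and Strassen, V. (1983). The complexity of partial derivatives. *Theoretical Computer Science* 22.

Beck, A. and Teboulle, M. (2012). Smoothing and first order methods: a unified framework. *SIAM Journal on Optimization* 22.

Castiglione, G., Buckley, C. and Simpson, I. (2026). Trust your targets: is target propagation block-diagonal Gauss-Newton? arXiv:2610.26283.

Chekuri, C., Vondrák, J. and Zenklusen, R. (2014). Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing* 43.

Chen, Y., Shi, Y. and Zhang, B. (2019). Optimal control via neural networks: a convex approach. *ICLR*.

Figiel, T., Lindenstrauss, J. and Milman, V. (1977). The dimension of almost spherical sections of convex bodies. *Acta Mathematica* 139.

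Hoda, S., Gilpin, A., Peña, J. and Sandholm, T. (2010). Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research* 35.

Kivinen, J. and Warmuth, M. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* 132.

Kroer, C., Waugh, K., Kılınç-Karzan, F. and Sandholm, T. (2020). Faster algorithms for extensive-form game solving via improved smoothing functions. *Mathematical Programming* 179.

Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.

Mensch, A. and Blondel, M. (2018). Differentiable dynamic programming for structured prediction and attention. *ICML*.

Nemirovsky, A. (1992). Information-based complexity of linear operator equations. *Journal of Complexity* 8.

Nemirovsky, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

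Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* 103.

Nikishin, E. M. (1970). Resonance theorems and superlinear operators. *Russian Mathematical Surveys* 25.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bulletin of the AMS* 49.

Rost, H. (1971). The stopping distributions of a Markov process. *Inventiones Mathematicae* 14.

Roulet, V. and Harchaoui, Z. (2020). Differentiable programming à la Moreau. arXiv:2012.15458.

Roulet, V. and Harchaoui, Z. (2021). Target propagation via regularized inversion. arXiv:2112.01453.

Snell, J. L. (1952). Applications of martingale system theorems. *Transactions of the AMS* 73.

Tian, L. and So, A. M.-C. (2025). Testing approximate stationarity concepts for piecewise affine functions. *SODA*.

Tran-Dinh, Q., Fercoq, O. and Cevher, V. (2018). A smooth primal-dual optimization framework for nonsmooth composite convex minimization. *SIAM Journal on Optimization* 28.

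Tropp, J. (2009). Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*.

Wang, J.-K. and Abernethy, J. (2018). Acceleration through optimistic no-regret dynamics. *NeurIPS*.

Wong, H. S., Ehrhardt, M. J. and Mukherjee, S. (2024). A primal-dual algorithm for image reconstruction with ICNNs. arXiv preprint.

Zhang, Z. and Lan, G. (2020). Optimal algorithms for convex nested stochastic composite optimization. arXiv preprint.
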